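# Tight Bounds on Hypothesis Size for Learning Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a hypothesis, and how many examples, a polynomial-time algorithm needs to learn the conditional distribution computed by a one-hidden-layer sigmoid network to KL error $\epsilon$. The hidden weight vectors lie in the unit $\ell_p$ ball, and the inputs have an arbitrary distribution on the dual ball. For every $p\ge4$ we determine both exponents.

We give a polynomial-time learner for networks of any width. In dimension $n$ it has hypothesis size $\tilde O(n^2/\epsilon^{p/4})$ and sample complexity $\tilde O(n^2/\epsilon^{p/4+1})$. Under the noisy XOR assumption, no polynomial-time learner improves either exponent, whatever the form of its hypothesis. This holds even if the target is exactly a network with $n^{0.01}$ hidden units, in which case an unbounded learner needs only $\mathrm{poly}(n,\log 1/\epsilon)$ bits.

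The lower bound also covers the standard Euclidean class $p=2$, where it forces hypotheses of size essentially $1/\epsilon^{1/2}$. Naor and Servedio used cryptographically constructed distributions to show that Occam's Razor has no strong converse. Our results show that this failure occurs for ordinary neural networks.

## 1 Introduction

Learning algorithms often produce models far larger than the process that generated their data. The log loss of such models is observed to fall only as a power of their size [17]. If the process has a short description, approximation theory cannot explain this power law, since a small and nearly exact model exists. In this paper we show that the requirement of polynomial running time can force it, for a standard class of networks. For a range of weight norms we also find the exact exponent.

### 1.1 Background

Occam's Razor [5] says that finding short consistent hypotheses suffices for PAC learning. Schapire [25] proved a strong converse: every efficiently PAC learnable class has an efficient learner whose hypothesis size is polylogarithmic in $1/\epsilon$.

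Kearns et al. [18] conjectured that this converse fails for learning distributions. Naor [23] and Servedio [26] proved that it does. Servedio's class, built from a pseudorandom function, requires hypotheses of size essentially $1/\epsilon^{1/2}$. He also separated statistical from computational sample complexity, and suggested that results of this kind justify memorization-based methods such as kernel estimators. Garg et al. [12] later used cryptography to construct supervised tasks on which efficient learners need additional parameters.

These classes were designed for their lower bounds. They leave open whether large hypotheses are necessary for the problems on which kernel methods are actually used. The basic example is the class of norm-bounded sigmoid networks. For Euclidean norms, kernel methods learn it in polynomial time under every input distribution [27, 14, 15], with $O(1/\epsilon^2)$ examples and hypotheses of size $\mathrm{poly}(n,1/\epsilon)$, however few units the target has. For $\ell_p$ weights with $p>2$, the same analysis gives only $n^{O(\log 1/\epsilon)}$, and we know of no earlier polynomial-time learner.

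Known hardness results do not settle the matter. Those for networks either restrict the form of the hypothesis [4] or concern classes that cannot be learned efficiently at all [9]. Random constraint satisfaction yields computational sample complexity bounds for agnostic learning of sparse halfspaces [8] and for tensor completion [2, 11]. But a lower bound on hypothesis size must withstand a learner that draws enough examples to learn the target to very high accuracy.

### 1.2 Our Contributions

Our results for $p\ge4$ are summarized below, omitting factors polynomial in $n$ and $\log 1/\epsilon$. Here $\nu>0$ is any constant.

| Learner | Width of target | Hypothesis size | Examples |
|---|---|---|---|
| Unbounded time | $n^\nu$ | $O(1)$ | $O(1/\epsilon)$ |
| Unbounded time | arbitrary | $O(1/\epsilon)$ | $O(1/\epsilon^2)$ |
| Polynomial time | $n^\nu$ or arbitrary | $(1/\epsilon)^{p/4\pm o(1)}$ | $(1/\epsilon)^{p/4+1\pm o(1)}$ |

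Section 3 records the first two rows, which are standard.

In Section 4 we prove the upper bound in the last row, with no unproven assumption. The algorithm approximates a network by a signed sum of squares of kernel functions, fits such a sum by semidefinite programming, and rounds it to a small circuit. Its hypothesis size is the square root of the number of features that any fixed feature map would need.

In Section 5 we prove our main result, the matching lower bound. We use the noisy XOR assumption to encode bits so that they are hidden from efficient algorithms, while a narrow network decodes them to any inverse polynomial precision. To our knowledge this gives the first natural, efficiently learnable class with short descriptions on which every efficient learner needs hypotheses of size polynomial in $1/\epsilon$.

Both theorems hold for all $p\ge 2$. For $2\le p<4$ they do not meet: they place the size exponent between $p/4$ and $1$.

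## 2 Preliminaries

Fix a rational $p\ge2$ and let $p'=p/(p-1)$. Fix an activation $\sigma(t)=\sum_c\sigma_ct^c$ with three properties:

- it is not a polynomial;
- its radius of convergence exceeds $1$;
- $|\sigma|\le\sigma^*$ on $[-1,1]$ for some rational $\sigma^*<1$.

The logistic function and $\tanh$ both qualify. Constants may depend on $p$ and $\sigma$, and $\tilde O$ hides powers of $\log(n/\epsilon)$.

**Definition 1** *A* network of width $k$ *is a function*
$$f(x)=\sum_{i=1}^ka_i\,\sigma(\langle w_i,x\rangle),\qquad \sum_i|a_i|\le1,\quad\|w_i\|_p\le1,$$
*on the ball $\{x\in\mathbb R^n:\|x\|_{p'}\le1\}$. Given a distribution $\mu$ on this ball, an* example *is a pair $(x,y)$ with $x\sim\mu$, $y\in\{\pm1\}$ and $\mathbf E[y\mid x]=f(x)$.*

This is the probabilistic concept model of Kearns and Schapire [19]. It is the conditional version of learning with an evaluator [18].

A *hypothesis* is any Boolean circuit computing a function $h$ with values in $[-1,1]$. Its *size* is the bit length of its description. Algorithms and circuits read a real coordinate through its sign and leading bits.

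The *error* of $h$ is the average over $x\sim\mu$ of the KL divergence, in nats, of the sign with mean $f(x)$ from the sign with mean $h(x)$. Write $\|g\|_\mu^2=\mathbf E_\mu[g^2]$. Pinsker's inequality and the $\chi^2$ bound give
$$\frac{\|h-f\|_\mu^2}{2}\le\mathrm{error}(h)\le\frac{\|h-f\|_\mu^2}{1-(\sigma^*)^2},\tag{1}$$
where the second inequality assumes $|h|\le\sigma^*$. Clipping $h$ to $[-\sigma^*,\sigma^*]$ never moves it away from $f$. For upper bounds it therefore suffices to achieve $\|h-f\|_\mu^2=O(\epsilon)$ and then rescale $\epsilon$.

**Definition 2** *An algorithm* learns *a class of networks if, for every $f$ in the class and every $\mu$, given $n$, $\epsilon$ and independent examples, it outputs a hypothesis of error at most $\epsilon$ with probability at least $9/10$. It is* efficient *if it runs in time $\mathrm{poly}(n,1/\epsilon)$. Its* sample complexity *and* hypothesis size *are the worst-case number of examples drawn and the worst-case size of its output.*

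For a sample $(x_1,y_1),\dots,(x_m,y_m)$, let $\hat E(h)=\frac1m\sum_j(h(x_j)-y_j)^2$. We need the following standard form of Occam's Razor, proved in Appendix A.

**Claim 3** *Each of the following holds with probability at least $0.99$.*

1. *Every hypothesis $h$ satisfies $\|h-f\|_\mu^2\le2(\hat E(h)-\hat E(f))+64(\mathrm{size}(h)+10)/m$.*
2. *If $\tilde f$ is fixed in advance, $\|\tilde f-f\|_\mu^2=O(\epsilon)$ and $m\ge1/\epsilon$, then $\hat E(\tilde f)\le\hat E(f)+O(\epsilon)$.*

## 3 Learning with Unbounded Computation

We first record what is possible when running time is ignored.

**Theorem 4** *Networks of width $k$ can be learned with hypothesis size $H=\tilde O(n\min(k,1/\epsilon))$ and sample complexity $O(H/\epsilon)$.*

**Proof:** If $k>1/\epsilon$, sample $\lceil1/\epsilon\rceil$ units with probabilities $|a_i|$, giving any leftover probability to the zero function. Their signed average has expected squared distance at most $\epsilon$ from $f$. This is Maurey's argument (see [3]).

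Now round the weights, truncate the series for $\sigma$, and clip. We obtain a fixed finite family of circuits of size $H$ that contains some $\tilde f$ with $\|\tilde f-f\|_\mu^2=O(\epsilon)$. Minimize $\hat E$ over this family and apply Claim 3. ■

## 4 An Efficient Learner with Small Hypotheses

**Theorem 5** *Let $\alpha=\max(1,p/4)$. Networks of arbitrary width are learned by an efficient algorithm with hypothesis size $\tilde O(n^2/\epsilon^{\alpha})$ and sample complexity $\tilde O(n^2/\epsilon^{\alpha+1})$.*

The idea is to sort the monomials of $\langle w,x\rangle^c$ into groups, so that groups with a large kernel norm take only small values. We then cut each monomial in two at a point that balances the norms of the halves, and pay for only one half.

Balanced cuts are familiar from tensor recovery [22], and the benefit of bounded factors from max-norm matrix completion [28]. Here the right place to cut depends on the monomial, the input and the unknown weights. A telescoping identity lets us handle this dependence at polylogarithmic cost.

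### 4.1 The kernel

Let $\delta$ be a power of two in $(\epsilon/2n,\epsilon/n]$. Round all inputs and hidden weights toward zero to multiples of $\delta$, and truncate $\sigma$ at degree $L=O(\log1/\epsilon)$. These steps change $f$ by $O(\epsilon)$ everywhere. For the rest of this section, functions are defined on the finite set of rounded inputs, and $\|\cdot\|_\infty$ is the maximum over that set.

Assume $p>2$, and put $\kappa=2/(p-2)$ and $\beta=1+1/L$. For an input $x$ and a weight vector $w$, let $\lambda_i(x)$ and $\lambda_i'(w)$ be the largest integers such that
$$\beta^{\lambda_i}\le|x_i|^{p'/2-1},\qquad\beta^{\lambda'_i}\le|w_i|^{1-p/2}.$$
Zero coordinates get level $0$. All levels are nonnegative and $\tilde O(1)$. Put
$$\tilde x_i=x_i\beta^{\lambda_i},\qquad\tilde w_i=w_i\beta^{-\lambda'_i},\qquad\rho(i)=\lambda'_i-\lambda_i.$$
Then $w_ix_i=\beta^{\rho(i)}\tilde w_i\tilde x_i$. Also $|\tilde x_i|\le|x_i|^{p'/2}$ and $|\tilde w_i|\le\beta|w_i|^{p/2}$, so $\|\tilde x\|_2\le1$ and $\|\tilde w\|_2\le\beta$. (For $p=2$, set all levels to zero. Then only the first bound in Claim 6(2) and the case $\rho=0$ of Lemma 8 are needed.)

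For a tuple $J\in[n]^l$, write $x_J$ for the product of the coordinates it lists, and likewise for $w,\tilde x,\tilde w$. Write $\lambda_J$, $\lambda'_J$ and $\rho(J)$ for the corresponding sums. Define a feature vector indexed by tuples $J$ of length $0,\dots,L$ and integers $s\ge0$:
$$\Phi(x)_{J,s}=(L+1)^{-1/2}\,\tilde x_J\,\mathbf 1[\lambda_J(x)=s].$$
We have $\|\Phi(x)\|_2\le1$. Our kernel is $K(x,x')=\langle\Phi(x),\Phi(x')\rangle^2$.

The quantity $(L+1)\langle\Phi(x),\Phi(x')\rangle$ is the constant coefficient of the Laurent polynomial
$$\sum_{l=0}^L\Big(\sum_i\tilde x_i\tilde x'_i\,Z^{\lambda_i(x)-\lambda_i(x')}\Big)^l.$$
Its degree is $\tilde O(1)$, and its coefficients have a common denominator of $\tilde O(1)$ bits. So $K$ is computed exactly by a circuit of size $\tilde O(n)$.

Let $\|u\|_0$ be the least Euclidean norm of a vector representing $u$ as a linear function of $\Phi$. Let $\|u\|$ be the same for $\Phi\otimes\Phi$. This is the norm of the reproducing kernel Hilbert space $\mathcal H$ of $K$. From these definitions,
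$$\|u\|_\infty\le\|u\|_0,\qquad\|u\|_\infty\le\|u\|,\qquad\|uv\|\le\|u\|_0\|v\|_0,\qquad\|1\|_0=\tilde O(1).\tag{2}$$

### 4.2 Networks as signed sums of squares

Fix $w$. For $l\le L$ and an integer $\rho$, let
$$P_l^\rho(x)=\sum_{J\in[n]^l:\ \rho(J)=\rho}w_Jx_J.$$
Thus $\langle w,x\rangle^l=\sum_\rho P_l^\rho(x)$, and only $\tilde O(1)$ values of $\rho$ occur.

**Claim 6** *For all $l\le L$ and all $\rho$:*

1. *$|w_Jx_J|\le e^\kappa\beta^{-\kappa\rho(J)}|x_J|^{p'}$ for every $J\in[n]^l$. Hence $\|P_l^\rho\|_\infty\le e^\kappa\beta^{-\kappa\rho}$.*
2. *$\|P_l^\rho\|_0=\tilde O(\beta^\rho)$ and $\|P_1^\rho\|_0=\tilde O(\sqrt n\,\beta^{-\kappa\rho})$.*

**Proof:** Since $p/2-1=1/\kappa$, we have $|w_i|\le\beta^{-\kappa\lambda_i'}$. Since $\kappa(1-p'/2)=p'-1$, the maximality of $\lambda_i$ gives $\beta^{-\kappa(\lambda_i+1)}\le|x_i|^{p'-1}$ when $x_i\ne0$. Therefore
$$|w_ix_i|\le\beta^{\kappa}\beta^{-\kappa\rho(i)}|x_i|^{p'}.$$
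Multiplying over $J$, and using $\beta^L\le e$ and $\sum_J|x_J|^{p'}\le1$, proves part (1).

For part (2), write
$$P_l^\rho(x)=\sqrt{L+1}\sum_{J\in[n]^l:\ \lambda'_J\ge\rho}\beta^\rho\,\tilde w_J\,\Phi(x)_{J,\lambda'_J-\rho}.$$
The first bound follows from $\|\tilde w\|_2^l\le e$. If $l=1$, each of the at most $n$ coefficients satisfies $\beta^\rho|\tilde w_i|\le|w_i|\le\beta^{-\kappa\rho}$, because $\lambda_i'\ge\rho$. This gives the second bound. ■

The next definition involves a power of four $V=\tilde O(n\epsilon^{1-\alpha})$, which is fixed in the proof of Lemma 8 and does not depend on $f$. Let $\mathcal T$ be the set of powers of four in $[\epsilon,V/\epsilon]$.

**Definition 7** *For $T\in\mathcal T$, a* $T$-block *on a set of inputs is a finite sum $g=\sum_iu_i^2$ such that $\sum_i\|u_i\|^2\le T$ and $g\le V/T$ on that set. A function is* admissible *on the set if it equals $\sum_{T\in\mathcal T}(g_T^+-g_T^-)$, where each $g_T^\pm$ is a $T$-block.*

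Blocks are the kernel sums of squares of [21], with an added bound on their values.

**Lemma 8** *Every network is uniformly within $O(\sqrt\epsilon)$ of a function that is admissible on all inputs.*

**Proof:** We first approximate each $\langle w,x\rangle^c$, $c\le L$, by a signed sum of $\tilde O(1)$ products $uv$ satisfying
$$\|u\|\,\|v\|_\infty\le W,\qquad\|v\|\,\|u\|_\infty\le W,\qquad\text{where }W^2=\tilde O(n\epsilon^{1-\alpha}).\tag{3}$$
We treat the pieces $P_c^\rho$ in three cases.

*Large $\rho$.* Discard all pieces with $\beta^{\kappa\rho}>\epsilon^{-1/2}$. By Claim 6(1), their sum has absolute value at most $e^\kappa\sqrt\epsilon$.

*Nonpositive $\rho$.* Take $u=P_c^\rho$ and $v=1$. Then (3) follows from (2) and Claim 6(2).

*The remaining $\rho$.* For $J\in[n]^c$ with $\rho(J)=\rho>0$, let $s_l=\rho(J_1,\dots,J_l)$. Since $s_0=0$ and $s_c=\rho$,
$$1=\sum_{l=1}^c\big(\mathbf 1[s_l\ge\rho/2]-\mathbf 1[s_{l-1}\ge\rho/2]\big).$$
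Multiply by $w_Jx_J$ and sum over $J$. Group the terms according to $l$ and the triple $(\rho_1,\rho_0,\rho_2)=(s_{l-1},\,s_l-s_{l-1},\,\rho-s_l)$. This expresses $P_c^\rho$ as a signed sum of $\tilde O(1)$ products $uv$ with
$$u=P_{l-1}^{\rho_1}P_1^{\rho_0},\qquad v=P_{c-l}^{\rho_2}.$$
In each product, $\rho_1+\rho_0+\rho_2=\rho$, and $\rho/2$ lies between $\rho_1$ and $\rho_1+\rho_0$.

Put $\omega=\min(\rho_0,-\kappa\rho_0)$. Claim 6(2) gives $\|P_1^{\rho_0}\|_0=\tilde O(\sqrt n\beta^\omega)$. By (2) and Claim 6,
$$\|u\|\|v\|_\infty=\tilde O\big(\sqrt n\,\beta^{\rho_1+\omega-\kappa\rho_2}\big),\qquad\|v\|\|u\|_\infty=\tilde O\big(\sqrt n\,\beta^{\rho_2+\omega-\kappa\rho_1}\big).$$
Both exponents have the form $t-\kappa(\rho-t)$ with $t\le\rho/2$:

- if $\rho_0\ge0$, take $t=\rho_1$ and $t=\rho_2$ respectively;
- if $\rho_0<0$, take $t=\rho_1+\rho_0$ and $t=\rho_2+\rho_0$.

So both exponents are at most $(1-\kappa)\rho/2$. If $p\le4$, then $\kappa\ge1$ and $\beta^{(1-\kappa)\rho}\le1$. If $p>4$, then
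$$\beta^{(1-\kappa)\rho}\le\epsilon^{-(1-\kappa)/(2\kappa)}=\epsilon^{1-p/4}.$$
This proves (3).

Next we pass to squares. Rescale $u$ and $v$ by reciprocal factors so that $\|u\|_\infty=\|v\|_\infty$, which preserves (3). Then use $uv=(\frac{u+v}2)^2-(\frac{u-v}2)^2$. The coefficients $\sigma_c$ are bounded. So, after enlarging $W$ by a constant factor, each hidden unit is within $O(\sqrt\epsilon)$ of a signed sum of at most $r=\tilde O(1)$ squares $u^2$ with $\|u\|\|u\|_\infty\le W$.

Let $V$ be the least power of four that is at least $4r^2W^2$. Discard the squares with $\|u\|_\infty^2\le\epsilon/r$, at a cost of at most $\epsilon$. The others satisfy $\epsilon/r\le\|u\|^2\le rW^2/\epsilon$. Assign each of them to the $T\in\mathcal T$ with $T/4<r\|u\|^2\le T$.

Finally, multiply the squares of unit $i$ by $a_i$, and collect all terms with the same $T$ and the same sign. Since $\sum_i|a_i|\le1$, each collection has total squared norm at most $T$ and values at most $r\cdot4rW^2/T\le V/T$. It is therefore a $T$-block. ■

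### 4.3 Rounding to a small circuit

A *kernel term* is a function $K(x_j,\cdot)$, where $x_j$ is a sample point. The next lemma combines the perceptron algorithm with multilevel Monte Carlo [13, 24]. It uses many coarse approximations, which are short, and few fine corrections, which are long.

**Lemma 9** *Let $g=\sum_iu_i^2$ be a $T$-block on the sample, with each $u_i$ given as a rational combination of kernel terms. Let $\tau\le1$ be a power of two with $1/\tau\le\mathrm{poly}(n/\epsilon)$. In polynomial time we can draw a circuit $h$ of expected size $\tilde O(nV/\tau)$ such that, at every sample point,*
$$|\mathbf E[h(x_j)]-g(x_j)|\le3\tau,\qquad\mathbf{Var}[h(x_j)]=\tilde O(\tau).$$

**Proof:** Let $A^2=\min(T,V/T)$, so that $g(x_j)\le A^2$. Let $u=\sum_i\xi_iu_i$ for independent uniform signs $\xi_i$. Then
$$\mathbf E\|u\|^2\le T,\qquad\mathbf E[u(x_j)^2]=g(x_j),\qquad\mathbf E[u(x_j)^4]\le3A^4.$$

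For $\theta>0$ we approximate $u$ as follows. Start with $v=0$. While some $j$ has $|u(x_j)-v(x_j)|>\theta$, add $\theta\,\mathrm{sgn}(u(x_j)-v(x_j))K(x_j,\cdot)$ to $v$. Since $K(x_j,x_j)\le1$, each step lowers $\|u-v\|^2$ by at least $\theta^2$. So we stop with at most $\|u\|^2/\theta^2$ kernel terms.

Let $v_t$ be the result for $\theta_t=2^{-t}A$, for $t=0,\dots,t^*$, where $t^*$ is the least index with $A\theta_{t^*}\le\tau$. Note that $t^*=\tilde O(1)$. Put $\Delta_0=v_0^2$ and $\Delta_t=v_t^2-v_{t-1}^2$ for $t\ge1$.

At a sample point, $|\Delta_0|\le(|u|+A)^2$, and $|\Delta_t|\le3\theta_t(2|u|+2A)$ for $t\ge1$. Hence $\mathbf E[\Delta_t^2]=O(A^2\theta_t^2)$ for every $t$. Moreover,
$$\Big|\sum_t\mathbf E[\Delta_t]-g\Big|=\big|\mathbf E[v_{t^*}^2-u^2]\big|\le\theta_{t^*}(2A+\theta_{t^*})\le3\tau.$$

Let $N_t=A^2\theta_t^2/\tau$, which is a power of two. If $N_t\ge1$, let $h_t$ be the average of $N_t$ independent copies of $\Delta_t$. If $N_t<1$, let $h_t$ be a copy of $\Delta_t/N_t$ with probability $N_t$, and zero otherwise.

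In both cases $h_t$ has mean $\mathbf E[\Delta_t]$ and variance at most $\mathbf E[\Delta_t^2]/N_t=O(\tau)$. Its expected number of kernel terms is at most
$$N_t\cdot2T/\theta_t^2\le2V/\tau.$$
Output $h=\sum_th_t$, with the $h_t$ drawn independently. Each kernel term costs $\tilde O(n)$ in circuit size, and all scale factors are powers of two. Since $T$, $1/T$, $V$ and $1/\tau$ are polynomially bounded, so is the running time. ■

### 4.4 The algorithm

Let $H=\tilde O(nV/\epsilon)=\tilde O(n^2/\epsilon^\alpha)$ be the bound that Lemma 9 gives on the expected size of the circuit built in Step 3 below. It does not depend on the number of examples.

**Algorithm A:**

1. Draw $m=\lceil H/\epsilon\rceil$ examples and round their inputs.
2. Find a function $\hat g$, admissible on the sample, that minimizes $\hat E$ among such functions up to an additive $\epsilon$.
3. Apply Lemma 9 independently to each block of $\hat g$, and let $h$ be the signed sum of the results. Choose $\tau=\epsilon/\tilde O(1)$ so that the bias and variance of $h$ are at most $\epsilon$ at each sample point.
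4. Let $\bar h$ be $h$ clipped to $[-1,1]$. Output $\bar h$ if its size is at most $100H$, and the zero function otherwise.

**Comment on Step 2:** This step minimizes a convex quadratic subject to semidefinite constraints of polynomial size. Appendix B shows that it runs in polynomial time and returns blocks in the form that Lemma 9 requires.

**Proof of Theorem 5:** Let $\tilde f$ be the function given by Lemma 8. With probability at least $0.98$, both parts of Claim 3 hold. Fix such a sample, so that expectations below are over Step 3 only.

Since $\tilde f$ is admissible,
$$\hat E(\hat g)\le\hat E(\tilde f)+\epsilon\le\hat E(f)+O(\epsilon).$$
Since zero is admissible, $\hat E(\hat g)\le1+\epsilon$. Clipping does not increase $\hat E$, so the bounds on bias and variance give
$$\mathbf E[\hat E(\bar h)]\le\mathbf E[\hat E(h)]\le\Big(\sqrt{\hat E(\hat g)}+\epsilon\Big)^2+\epsilon\le\hat E(f)+O(\epsilon).$$
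Taking expectations in Claim 3(1), we get $\mathbf E\|\bar h-f\|_\mu^2=O(\epsilon+H/m)=O(\epsilon)$. By Markov's inequality, with probability at least $0.98$ we have both $\|\bar h-f\|_\mu^2=O(\epsilon)$ and $\mathrm{size}(\bar h)\le100H$. The remark after (1) completes the proof. ■

## 5 No Strong Converse to Occam's Razor for Networks

We now show that Algorithm A is optimal for $p\ge4$, even on narrow networks.

For $z\in\{\pm1\}^q$ and $S\subseteq[q]$, write $z^S=\prod_{i\in S}z_i$. A *uniform pair* $(S,s)$ consists of a uniform $c$-element subset $S$ of $[q]$ and an independent uniform sign $s$. In a *noisy equation for $z$*, the set $S$ is again uniform, but $s=z^S$ with probability $3/4$.

**Assumption 10 (Noisy XOR)** *For every sufficiently large constant $c$, every probabilistic polynomial-time algorithm has advantage $o(1)$, as $q\to\infty$, in distinguishing $\lfloor q^{c/2-1}\rfloor$ independent noisy equations for a uniform secret $z$ from the same number of independent uniform pairs.*

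This problem, also called sparse LPN, goes back to Feige [10] and Alekhnovich [1]. It is believed to be hard up to $q^{c/2-o(1)}$ equations (see [6]). Sum-of-squares lower bounds for the corresponding refutation problem reach the same threshold [20].

**Theorem 11** *Suppose Assumption 10 holds. Let $p\ge2$, $\nu>0$, $d\ge0$ and $0<\zeta<p/4$ be constants. Then:*

1. *No efficient learner for networks of width at most $n^\nu$ has hypothesis size $O(n^d/\epsilon^{p/4-\zeta})$.*
2. *No efficient learner for these networks has sample complexity $O(n^d/\epsilon^{p/4+1-\zeta})$.*

The outer argument is that of [26]: a small hypothesis would compress bits that look random. We represent parities on indicator vectors, as in [7, 9].

The main obstacle is noise. The learner in part (1) may draw enough examples to notice a very small departure from a true network, and it is then free to fail. A network in our class also cannot afford to correct errors by a majority vote, because every added degree shrinks its output polynomially.

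We therefore correct errors linearly. We encode a bit, then encode the resulting decoding error under a fresh secret, and repeat.

### 5.1 An encoding that narrow networks decode

The construction has three constant parameters: integers $c$ and $\ell$ with $\sigma_c\ne0$, and a rational $0<\eta<1/3$. Put
$$r=\lceil q^{3\eta}\rceil,\qquad\theta=1/\lceil q^\eta\rceil,\qquad N=\lfloor q^{c/2-2}\rfloor,\qquad n=cqr\ell.$$

Choose independent uniform secrets $z_0,\dots,z_{\ell-1}\in\{\pm1\}^q$. To encode $b\in\{\pm1\}$, set $v_0=b$ and perform the following for each stage $i=0,\dots,\ell-1$:

- Draw $r$ independent pairs $(S,s)$, where $S$ is uniform and $s$ is a sign with mean $v_iz_i^S/2$.
- Let $\hat v_i=\frac2r\sum s\,z_i^S$, summed over these pairs.
- Let $v_{i+1}$ be $(v_i-\hat v_i)/\theta$, clipped to $[-1,1]$.

Represent a pair with $S=\{S_1<\dots<S_c\}$ by the vector $(s\,e_{S_1},e_{S_2},\dots,e_{S_c})\in\mathbb R^{cq}$, where the $e_i$ are standard basis vectors. The encoding $x\in\mathbb R^n$ is the concatenation of all $r\ell$ such vectors, divided by $cr\ell$. Thus $\|x\|_{p'}\le\|x\|_1=1$.

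A *real list* $(x_1,b_1),\dots,(x_N,b_N)$ consists of independent uniform signs $b_j$ and their encodings, all under the same secrets. An *ideal list* is formed in the same way, except that every pair is uniform. In an ideal list the signs are independent of the inputs.

**Lemma 12** *There is a power of two $\gamma=\Theta(q^{-c(1/p+3\eta)})$, computable in time $\mathrm{poly}(q)$, with the following property. For every choice of secrets there is a network $f$ of width $2^cr\ell$ such that, with probability $1-o(1)$, a real list satisfies $|f(x_j)-\gamma b_j|\le\gamma\theta^\ell$ for all $j$.*

**Proof:** Consider the position of one pair $(S,s)$ in stage $i$. For $u\in\{\pm1\}^c$, let $w_u$ equal $(cq)^{-1/p}(u_1z_i,\dots,u_cz_i)$ in this position and zero elsewhere. Then $\|w_u\|_p=1$ and
$$\langle w_u,x\rangle=t\sum_lu_l\chi_l,$$
where $t=(cq)^{-1/p}/(cr\ell)$ and the $\chi_l$ are signs with product $sz_i^S$. Replacing $u_l$ by $u_l\chi_l$ gives
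$$\mathbf E_u\Big[\sigma(\langle w_u,x\rangle)\prod_lu_l\Big]=a\cdot sz_i^S,$$
where
$$a=\mathbf E_u\Big[\sigma\Big(t\sum_lu_l\Big)\prod_lu_l\Big]=c!\,\sigma_ct^c+O(t^{c+1}).$$

Fix a positive rational $\gamma_0<c!\,|\sigma_c|/4$, and let $\gamma$ be the largest power of two not exceeding $\gamma_0t^c$. For large $q$ we have $\gamma\le|a|/4$. So
$$f=\gamma\sum_{i<\ell}\theta^i\hat v_i$$
is a network of width $2^cr\ell$, since its outer weights have total magnitude $2\gamma\sum_i\theta^i/|a|\le1$.

Given $v_i$, the value $\hat v_i$ is an average of $r$ independent variables in $[-2,2]$ with mean $v_i$. By Hoeffding's inequality, $|\hat v_i-v_i|>\theta$ has probability at most $2e^{-r\theta^2/8}=e^{-\Omega(q^\eta)}$. So with probability $1-o(1)$, no clipping occurs anywhere in the list. In that case $\hat v_i=v_i-\theta v_{i+1}$, and the sum telescopes to $f(x)=\gamma(b-\theta^\ell v_\ell)$. ■

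**Lemma 13** *Under Assumption 10, for sufficiently large $c$, every polynomial-time algorithm distinguishes real lists from ideal lists with advantage $o(1)$.*

**Proof:** In hybrid $i$, generate stages $0,\dots,i-1$ as prescribed and use uniform pairs in the remaining stages. Hybrid $\ell$ is the real list and hybrid $0$ is the ideal list. Since $\ell$ is constant, it suffices to compare hybrids $i$ and $i+1$.

Suppose we are given $Nr\le q^{c/2-1}$ pairs, which are either all noisy equations or all uniform. Choose the signs $b_j$ and the secrets $z_0,\dots,z_{i-1}$, and generate the first $i$ stages of each encoding. This determines $v_i$ for each encoding.

For stage $i$, use $r$ fresh pairs from the input, multiplying each sign $s$ by an independent sign of mean $v_i$. Fill the later stages with uniform pairs. Noisy equations yield hybrid $i+1$, with their secret playing the role of $z_i$. Uniform pairs yield hybrid $i$. ■

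### 5.2 The lower bounds

Suppose that an efficient learner $A'$ violates part (1) or part (2) of Theorem 11. We choose the constants in the following order.

First take a rational $0<\eta<\min(1/3,\nu/3)$ small enough that
$$(2/p+6\eta)(p/4-\zeta)\le1/2-\zeta/p.$$
Next take $c$ large enough for Assumption 10, with $\sigma_c\ne0$ and $c\zeta/p>2d+2$. This is possible because $\sigma$ is not a polynomial.

We will run $A'$ with $\epsilon=\gamma^2/40$. For every constant $\ell$ we have $n=O(q^2)$, and hence
$$n^d/\epsilon^{p/4-\zeta}=O\big(q^{2d+c/2-c\zeta/p}\big)=o(N).\tag{4}$$
The running time of $A'$ is $O(q^C)$, where the exponent $C$ does not depend on $\ell$. Finally take $\ell>C/\eta$. For large $q$, the network of Lemma 12 has width $O(q^{3\eta})\le n^\nu$.

**Algorithm B**, on input a list $(x_1,b_1),\dots,(x_N,b_N)$:

1. Run $A'$. Answer each request for an example by choosing $j$ uniformly and returning $x_j$ with a fresh label of mean $\gamma b_j$. Reject if $A'$ exceeds its time bound or its assumed bound on size or examples.
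2. Let $h$ be the hypothesis. Accept if $\mathrm{sgn}\,h(x_j)=b_j$ for at least $0.9N$ indices $j$.

Algorithm B runs in time $\mathrm{poly}(q)$. We prove the following two lemmas about it.

**Lemma 14** *Algorithm B accepts a real list with probability at least $0.9-o(1)$.*

**Lemma 15** *Algorithm B accepts an ideal list with probability at most $5/9+o(1)$.*

#### 5.2.1 Learning from a real list

Condition on a list that satisfies the conclusion of Lemma 12. Let $\mu$ be the distribution of $x_j$ for uniform $j$. Each simulated example is within total variation distance $\theta^\ell$ of a true example for $f$ and $\mu$. The whole run is therefore within distance $O(q^C\theta^\ell)=o(1)$ of a legitimate run.

So with probability at least $0.9-o(1)$, Step 1 does not reject and $h$ has error at most $\epsilon$. By (1), $\|h-f\|_\mu^2\le\gamma^2/20$. Every index with the wrong sign has $|h(x_j)-f(x_j)|\ge\gamma(1-\theta^\ell)$. At most a $1/20+o(1)$ fraction of the indices can be wrong, so B accepts. (Lemma 14) ■

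#### 5.2.2 Learning from an ideal list

Fix the inputs $x_1,\dots,x_N$. The signs $b_j$ remain independent and uniform.

Suppose $A'$ violates part (1). By (4), only $2^{o(N)}$ hypotheses can reach Step 2. By Hoeffding's inequality, a fixed hypothesis agrees with $0.9N$ uniform signs with probability at most $e^{-0.32N}$. A union bound shows that B accepts with probability $o(1)$.

Suppose instead that $A'$ violates part (2). By (4), it receives $m=o(N/\gamma^2)$ examples. Fix $j$ and all signs other than $b_j$. The laws of a single example under $b_j=1$ and $b_j=-1$ have KL divergence $O(\gamma^2/N)$. The laws of the whole sample thus have divergence $o(1)$.

By Pinsker's inequality, the probability that B reaches Step 2 with $\mathrm{sgn}\,h(x_j)=b_j$ is at most $1/2+o(1)$. By Markov's inequality, B accepts with probability at most $(1/2+o(1))/0.9$. (Lemma 15) ■

#### 5.2.3 Wrapping up

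By Lemmas 14 and 15, Algorithm B distinguishes real lists from ideal lists with constant advantage. This contradicts Lemma 13 and proves Theorem 11. ■

## 6 Discussion

For $p\ge4$, Theorems 5 and 11 give exact scaling exponents for efficient learning. Up to factors polynomial in the dimension, the best worst-case error is $H^{-4/p}$ with $H$ bits of hypothesis, and $m^{-4/(p+4)}$ with $m$ examples. Knowing that the target is narrow removes the polynomial dependence of size on accuracy for an unbounded learner. It changes neither exponent for an efficient one.

Theorem 11 allows any polynomial-time postprocessing, so pruning or distilling a large hypothesis cannot avoid it. Its proof also applies if the learner is given $\mu$ explicitly.

Fixed features do not attain these bounds. Take $q$ to be a power of two, and let the input consist of $c$ independent uniform basis vectors, divided by $c$. Apply the parity construction of Lemma 12 with a separate row of a Hadamard matrix for each of the $c$ vectors. This gives $q^c$ orthogonal networks of amplitude $\Theta(q^{-c/p})$. By Bessel's inequality, a linear space that approximates all of them to half their squared norm has dimension at least $q^c/2=\Omega(\epsilon^{-p/2})$. Algorithm A halves this exponent. Its hypothesis still consists of memorized training inputs, but it combines them quadratically.

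Our hard input distribution depends on the target weights, and we do not know what happens for a fixed distribution such as the uniform one. Our results also leave open the exact exponent for narrow networks when $2\le p<4$.

## A Proof of Claim 3

Fix $h$, and let $Z=(h(x)-y)^2-(f(x)-y)^2$ and $D=\|h-f\|_\mu^2$. Then $\mathbf E[Z]=D$, $|Z|\le4$ and $\mathbf E[Z^2]\le16D$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
$$\mathbf E[e^{-Z/32}]\le1-D/32+D/64\le e^{-D/64}.$$
Markov's inequality then gives
$$\Pr\big[D/2-(\hat E(h)-\hat E(f))>t\big]\le e^{-mt/32}.$$
For hypotheses of size $s$, take $t=32(s+10)/m$. The total failure probability is at most $\sum_s2^se^{-s-10}<0.01$. This proves part (1).

For part (2), write
$$\hat E(\tilde f)-\hat E(f)=\frac1m\sum_j(\tilde f-f)^2(x_j)+\frac2m\sum_j(\tilde f-f)(x_j)\,(f(x_j)-y_j).$$
The first term is nonnegative and has mean $O(\epsilon)$. The second has mean zero and variance $O(\epsilon/m)=O(\epsilon^2)$. Apply Markov's inequality to the first and Chebyshev's inequality to the second. ■

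## B Implementing Step 2 of Algorithm A

Projecting a function in $\mathcal H$ onto the span of the kernel terms preserves its values on the sample and does not increase its norm. So we may restrict all the $u_i$ to this span.

Choose a basis of the span from among the kernel terms. Let $\Gamma$ be its Gram matrix, which is rational and positive definite. Let $k_j$ be the vector of values of the basis functions at $x_j$. The vectors of sample values of $T$-blocks are then exactly the vectors $(k_j^\top Mk_j)_{j\le m}$ with
$$M\succeq0,\qquad\mathrm{tr}(\Gamma M)\le T,\qquad k_j^\top Mk_j\le V/T\quad\text{for all }j.$$

We use one matrix $M$ for each of the $2|\mathcal T|$ blocks. The objective $\hat E$ is a convex quadratic function of these matrices. The feasible set contains a ball around a small multiple of the identity and is contained in a larger ball, both with radii of polynomial bit length.

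For a convex function on such a set, with an efficient separation oracle, the ellipsoid method finds a feasible rational point within $\epsilon$ of the optimum in polynomial time [16]. A nearly feasible point is made exactly feasible by moving it slightly toward the center of the inner ball.

Gaussian elimination writes each $M$ as $\sum_id_iv_iv_i^\top$ with rational $d_i\ge0$ and rational vectors $v_i$. Each $d_i=a/b=ab/b^2$ is a sum of polynomially many rational squares, because every power of two in the binary expansion of $ab$ is a square or a sum of two equal squares. This gives each block as a sum of squares of rational combinations of kernel terms, as Lemma 9 requires. ■
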